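# Stationary Gibbs Sweeps in Subpolynomially Many Forward Solves for Large Scale Inverse Problems with Decaying Sensitivities

Claude

*Autonomous unpublished manuscript*

**Summary.** A sweep of single-site MCMC over $n$ spatial parameters normally costs order $n$ runs of a black-box simulator, even with delayed acceptance. We present a multiplexed delayed acceptance sampler (MXDA) in which each run settles many decisions at once. We assume a $D$-dimensional grid, a Markov random field prior, independent Gaussian noise, and a known bound of order $r^{-\alpha}$ on the effect of a parameter on an output at distance $r$. For data drawn from the model and a stationary or warm start, MXDA simulates a block Gibbs sweep, to any inverse polynomial accuracy in total variation, with
$$n^{\max(0,\;2-2\alpha/D)+o(1)}$$
solves. It needs no adjoint or derivative. The exponent is optimal for $\alpha\ge D/2$, and a method that sees only likelihood ratios needs order $n$ solves even for a diagonal model. If $\alpha\ge 2D$ and the residuals are bounded, MXDA preserves the posterior exactly, and the restrictions on the data and the start are unnecessary. Steady Darcy flow with independent permeabilities of any bounded contrast, observed through pressure drops or fluxes, lies at the critical exponent $\alpha=D$. We prove that its stationary sweeps cost $n^{o(1)}$ solves.

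**Keywords:** delayed acceptance, Metropolis-within-Gibbs, black-box forward model, localization, Darcy flow, inverse problem

## 1. Introduction

### 1.1. Overview

When an unknown field is represented pixel by pixel, MCMC proposals usually change a few pixels at a time, and each proposal calls for a simulation of the whole system. Cui, Fox and O'Sullivan (2011, 2019) met this difficulty in a geothermal reservoir model with about $10^4$ parameters and no adjoint. They screened proposals with a coarse model, using the delayed acceptance scheme of Christen and Fox (2005) and the error model of Kaipio and Somersalo (2007). Every proposal that passes the screen still needs its own solve. The speed-up is therefore at most the reciprocal of the pass rate, and their estimated upper bound was 7.7.

Their most successful approximation corrects the coarse model output by output, using the last fine run. It exploits something that the Metropolis-Hastings ratio discards: a solve returns a long vector. We ask how many accept/reject decisions this vector can settle.

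The answer is $n^{1-o(1)}$ when sensitivities decay at least like $r^{-D}$, in the setting described in the Summary. More precisely, we prove the following.

- For data drawn from the model and a warm start, a sweep costs $\exp(O(\sqrt{\log n}))$ solves at decay $r^{-D}$. At decay $r^{-2D}$ with bounded residuals, the same cost gives an exactly reversible chain from any start (Theorem 1).
- For $D/2\le\alpha<D$, the worst-case cost of such a sweep is $n^{2-2\alpha/D+o(1)}$. No comparable gain is possible from likelihood ratios alone (Corollary 1 and Theorem 2).
- The subpolynomial bound holds for stationary sweeps in a nonlinear Darcy problem at arbitrary bounded contrast (Theorem 3).

These results concern the cost of a sweep. The simulated chain is at least as statistically efficient, up to a constant, as Metropolis-within-Gibbs with the same scan. We do not bound its mixing time.

The closest earlier work is on localization. Morzfeld et al. (2019) truncate the likelihood so that each block sees only nearby data, and sample the resulting modified posterior. Liu and Tong (2020) reduce the work of a sweep from $O(n^2)$ to $O(n)$ for differential equations with exponentially decaying influence. They solve again on small subdomains, which requires access to the solver and incurs a truncation error. Tong et al. (2020) point out that each block otherwise costs a full solve. Exponential decay fails for steady elliptic problems, whose sensitivities are not even absolutely summable. Our method retains their far field.

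Subchain methods (Lykkegaard et al., 2023; Kutri and Scheichl, 2026) make several moves per solve, but need a sufficiently accurate cheap model. Subpolynomial sampling bounds have recently been obtained for well-conditioned log-concave and isoperimetric targets (OpenAI, 2026; Guo et al., 2026). Those bounds count gradients of the log density, which a forward simulator does not provide.

Several of our ingredients are borrowed. Perturbing distant parameters in one run goes back to Curtis et al. (1974), and is done on a hierarchy of scales by Lin et al. (2011) to recover structured matrices. Merging local samples along a tree is the principle of Lindsten et al. (2017). Refining a threshold only until a uniform variable can be compared with it is the series method of Devroye (1986). The interchangeability of a posterior draw and the true parameter is known as the Nishimori identity (Zdeborová and Krzakala, 2016).

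The new point is that the effect of the far field can be tested collectively. At decay $r^{-D}$, its contributions within a cell cancel to a bounded log weight, whatever the size of the cell, so one rejection step per cell suffices. Tests that share a solve disturb one another, but the tests made ambiguous by this crosstalk are just rare enough to be repeated further apart at the same cost.

### 1.2. Outline of this paper

Section 2 sets up the problem and the chain to be simulated. Section 3 presents MXDA, proves its accuracy and cost, and gives the lower bounds. Section 4 treats Darcy flow. Section 5 discusses the limitations.

## 2. Bayesian inverse problems and computation

### 2.1. Bayesian formulation

Let $\mathbb T=(\mathbb Z/N\mathbb Z)^D$, where $N\ge2$ is a power of two, and let $n=N^D$. We write $|i-j|$ for the sup distance on $\mathbb T$ and $\|\cdot\|$ for the Euclidean norm. The parameter is $x=(x_j)_{j\in\mathbb T}$. Each scalar output $F_i(x)$ of the forward model has a location in $\mathbb T$, also written $i$, and each location carries at most $b$ outputs. After rescaling the outputs, the data are
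$$d=F(x)+\xi,\qquad \xi\sim N(0,I).\tag{1}$$
The posterior is denoted by $\pi$. A *solve* is one evaluation of the vector $F(x)$. We say that the data are *drawn from the model* if (1) holds with $x$ drawn from the prior.

The prior is a proper Markov random field of fixed range, so sites further apart than this range are conditionally independent given the remaining sites. Each site has a proposal $q_j$ that is reversible for the conditional prior of $x_j$ and depends only on sites within that range. A Metropolis step for the prior is an example. Constants $C,c>0$ depend only on $D$, $b$ and the range, unless stated otherwise.

The basic decay condition is
$$|F_i(x)-F_i(x')|\le\Lambda(1+|i-j|)^{-\alpha}\quad\text{whenever $x$ and $x'$ differ only at $j$.}\tag{2}$$
It requires no continuity. It also covers a nonperiodic box, since distance on the torus is at most distance in the box.

### 2.2. Computation

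Fix a set $S\subset\mathbb T$ whose sites are further apart than the range of the prior.

**ALGORITHM 1.** *Ideal round. From the current state $x$:*

*(a) Draw a uniform shift $v\in\mathbb T$, and independent proposals $y_j\sim q_j$ for $j\in S+v$.*

*(b) At each of these sites, label $x_j$ and $y_j$ by $+$ and $-$ in random order. Each sign vector $\sigma$ now specifies a hybrid state $x^\sigma$. Put $G(\sigma)=F(x^\sigma)$.*

*(c) Draw $\sigma$ from $p(\sigma)\propto\exp\{-\frac12\|d-G(\sigma)\|^2\}$ and move to $x^\sigma$.*

We call the shift, the labelled pairs and the values at the other sites the *frame*. The labels of the current state are denoted by $\sigma^*$, and are not part of the frame. A frame is *$(\Lambda,\alpha)$-regular* if (2) holds for all pairs of its hybrids that differ at one site.

Under the prior, the pairs $(x_j,y_j)$ are conditionally independent and exchangeable. Hence $\sigma^*$ is uniform and independent of the frame, and $p$ is its conditional law given the frame and the data. Algorithm 1 is therefore a Gibbs step, and its kernel $K$ is reversible for $\pi$. A *sweep* consists of $n/|S|$ rounds, so that each site is visited once on average.

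Let $K_{\rm MH}$ be the kernel that instead visits the sites of $S+v$ in uniformly random order and tests each proposal by Metropolis-Hastings. It costs $n$ solves per sweep. For a nonconstant $f\in L^2(\pi)$, let $\tau$ denote the asymptotic variance of its ergodic average divided by its posterior variance.

**PROPOSITION 1.** *For every such $f$, $\tau_K\le2\tau_{K_{\rm MH}}+1$.*

*Proof:* Given the frame, $K$ has Dirichlet form $\operatorname{Var}_p f$. The kernel $K_{\rm MH}$ acts as a $p$-reversible kernel, whose Dirichlet form is at most $2\operatorname{Var}_p f$. Averaging gives $I-K\ge\frac12(I-K_{\rm MH})$. For centred $f$ of unit variance, $\tau_K+1=2\sup_g\{2\langle f,g\rangle-\langle g,(I-K)g\rangle\}$, and likewise for $K_{\rm MH}$. The result follows. ■

## 3. Multiplexed delayed acceptance algorithm

### 3.1. Cells and state dependent approximations

Fix $\Lambda\ge1$ and $0<\varepsilon\le\frac12$. For sufficiently large constants $C_0$ and $C_1$, put
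$$u=\lceil C_1\log(n/\varepsilon)\rceil,\qquad H=2^{1+\lceil\sqrt{\log_2N}\rceil},\qquad R_*^D=(C_0\Lambda H^Du^2)^2 .$$
In particular $u\ge1+\log_2n$. Let $L\ge0$ be the largest integer with $NH^{-L}\ge R_*$, or let $L=0$ if there is none. Set $R_\ell=NH^{\ell-L}$ for $0\le\ell\le L$, and note that $L\le\sqrt{\log_2N}$.

The *cells* of level $\ell$ are the aligned boxes of side $R_\ell$. A cell of positive level has $H^D$ children, and the only cell of level $L$ is $\mathbb T$. We take $S$ to be the set of sites each of whose coordinates $z$ satisfies
$$z\bmod R_0=R_0/2,\qquad z\bmod R_\ell\in[R_\ell/4,\,3R_\ell/4)\quad(1\le\ell\le L).$$
Thus $S$ lies on a lattice of spacing $R_0$. A site of $S$ is at distance at least $R_\ell/4$ from every point outside its cell of level $\ell$. Also,
$$n/|S|=2^{DL}R_0^D\le2^{DL}H^DR_*^D .\tag{3}$$
In each round the cells are shifted together with $S$, and we suppress the shift. A subscript $Q$ restricts a sign vector to $S\cap Q$, and an output vector to the outputs located in $Q$.

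**APPROXIMATION 1.** *Local model. Draw a background $\beta$ uniformly from $\{\pm\}^S$, once per round. For a cell $Q$, define*
$$G^Q(\sigma_Q)=G_Q(\sigma_Q,\beta_{Q^c}),\qquad \Phi_Q=\tfrac12\|d_Q-G^Q\|^2,\qquad p_Q\propto e^{-\Phi_Q}.$$

At the top level there is no approximation: $p_{\mathbb T}=p$.

**APPROXIMATION 2.** *Independent children. For a cell $Q$ of positive level, let $\tilde G^Q$ be the concatenation of the models $G^P$ over its children $P$. The corresponding posterior is $\nu_Q=\bigotimes_Pp_P$.*

The model reduction error between the two approximations is $B_Q=G^Q-\tilde G^Q$. Their posteriors are related by
$$p_Q\propto e^{h_Q}\nu_Q,\qquad h_Q=\sum_P\Phi_P-\Phi_Q .$$
A cell containing no site of $S$ has only the empty configuration and is never tested. It is still included in these sums over children.

### 3.2. The algorithm

MXDA makes its decisions by tossing one coin for each cell of a given level. The success probability $a_Q$ is defined as follows.

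- At level 0, the cell contains one site of $S$, and $a_Q=p_Q(+)$.
- At a positive level, the cell is given a candidate $\sigma_Q$, and $a_Q=\exp(\bar h_Q(\sigma_Q)-1)$. Here $\bar h_Q$ is $h_Q$ clipped to $[-1,1]$.

Computing $a_Q$ exactly requires solves devoted to $Q$ alone. For a set $\mathcal A$ of cells of one level, called a *batch*, we instead obtain estimates $\hat a_Q$ from shared solves.

At level 0 we use two solves. They set all sites of the batch to $+$ and to $-$ respectively, and use $\beta$ elsewhere.

At a positive level, a *piece* of a cell is the cell itself or one of its children. We use one solve for each of the $H^D+1$ positions of a piece. It sets that piece to its candidate value in every cell of $\mathcal A$, and uses $\beta$ elsewhere.

In both cases, the outputs located in a piece $P$ stand in for $G^P$ in the formula for $a_Q$; at level 0 the only piece is $Q$. This defines $\hat a_Q$, which is exact when $\mathcal A=\{Q\}$.

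**ALGORITHM 2.** *Multiplexed coins at level $\ell$. Give each cell that meets $S$ an independent uniform variable $U_Q$ on $I_Q=[0,1]$, and mark it undecided. For $s=0,1,\dots,\log_2(N/R_\ell)$, with $r=2^sR_\ell$:*

*(a) Divide $\mathbb T$ into aligned boxes of side $r$, coloured by the parities of their coordinates. For each colour and each $t$, form a batch from the $t$-th undecided cell, in a fixed order, of every box of that colour.*

*(b) Compute the estimates $\hat a_Q$ in each nonempty batch.*

*(c) If $r=N$, return $\mathbf 1\{U_Q<\hat a_Q\}$ for each undecided cell. Otherwise replace $I_Q$ by its subinterval of length $2^{-(s+1)D}$ whose centre is nearest to $\hat a_Q$. Return 1 if $U_Q$ is to the left of the new interval, and 0 if it is to the right. If it is inside, the cell stays undecided.*

Cells in one batch are more than $r$ apart. At the last stage every batch is a single cell, so the estimates are exact.

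**ALGORITHM 3.** *Multiplexed delayed acceptance. Carry out steps (a) and (b) of Algorithm 1, draw $\beta$, and put $M_\ell=20^{L-\ell}u$.*

*(a) Call Algorithm 2 at level 0 a total of $M_0$ times. Reading 1 as $+$ and 0 as $-$, this gives each cell a list of $M_0$ configurations.*

*(b) For $\ell=1,\dots,L$ and $t=1,\dots,M_{\ell-1}$, form a candidate for each cell of level $\ell$ from the $t$-th entries of its children's lists. Test these candidates by one call of Algorithm 2. The list of a cell consists of its first $M_\ell$ accepted candidates.*

*(c) If any list falls short, stay at $x$. Otherwise move to $x^\sigma$, where $\sigma$ is the first entry in the list of $\mathbb T$.*

### 3.3. Accuracy conditions and theorem

**THEOREM 1.** *For any model, data and current state, with probability at least $1-\varepsilon$ a round of MXDA uses at most $\mathcal N|S|/n$ solves. Here the cost per sweep is*
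$$\mathcal N=\Lambda^2\log^7(n/\varepsilon)\exp\big(C\sqrt{\log n}\big).$$

*(a) Suppose that the frame generated from a prior draw is $(\Lambda,D)$-regular with probability at least $1-\eta$. Let $d$ be drawn from the model, and let $X_0$, given $d$, have density at most $W$ with respect to $\pi$. Then the laws of $(d,X_0,\dots,X_T)$ under $T$ rounds of MXDA and under $T$ rounds of Algorithm 1 differ by at most $WT(\varepsilon+\eta)$ in total variation.*

*(b) Suppose that (2) holds with $\alpha=2D$, and let $d$ be any data with $|d_i-F_i(x)|\le\Lambda$ for all $i$ and $x$. Then MXDA is exactly reversible for $\pi$. From every state, its transition law is within $\varepsilon$ of that of $K$.*

**COROLLARY 1.** *Suppose that (2) holds with known constants $\Lambda\ge1$ and $\alpha\ge0$, that the data are drawn from the model, and that $W$ is polynomial in $n$. Then polynomially many sweeps can be simulated to any inverse polynomial accuracy with $\Lambda^2n^{\max(0,\,2-2\alpha/D)+o(1)}$ solves per sweep.*

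*Proof:* Since $1+|i-j|\le N$, every frame is $(\Lambda N^{\max(0,D-\alpha)},D)$-regular. Apply Theorem 1(a) with $\eta=0$. ■

The proof of Theorem 1 uses four lemmas. The first needs no assumption on the model. Call an estimate at stage $s$ *accurate* if $|\hat a_Q-a_Q|\le\frac122^{-(s+1)D}$.

**LEMMA 1.** *In Algorithm 2, each tested cell is undecided at the start of stage $s$ with probability $2^{-sD}$, independently of the other cells. The undecided sets, and hence the batches, are independent of everything generated before the call. If all estimates are accurate, the outputs are $\mathbf 1\{U_Q<a_Q\}$.*

*Proof:* Condition on everything before the call and on the outcomes (left, right or inside) of the earlier stages. This determines the current batches, estimates and intervals. The variables $U_Q$ of the undecided cells are then independent and uniform on their current intervals. Each interval shrinks by the factor $2^{-D}$, so these cells stay undecided independently with probability exactly $2^{-D}$, whatever the conditioning. This proves the first two claims.

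If $a_Q\in I_Q$ and $\hat a_Q$ is accurate, then $a_Q$ lies in the new interval. The last claim follows by induction. ■

If $L=0$, all estimates are exact and MXDA coincides with Algorithm 1. So assume $L\ge1$. Then
$$\lambda:=\Lambda R_0^{-D/2}\le\frac1{C_0H^Du^2}.\tag{4}$$
For the next three lemmas, fix a $(\Lambda,D)$-regular frame. Let $\sigma^*$ and $\beta$ be independent and uniform, and let $d=G(\sigma^*)+\xi$. We call this the *true law*.

A quantity is *negligible* if it is at most $Cn^Ce^{-cu}$, and an event is negligible if its probability is. This property survives taking a square root and summing $Cun^C$ terms.

**LEMMA 2.**

*(a) Let $g$ be a function on $\{\pm\}^A$ that changes by at most $c_j$ when coordinate $j$ is changed. For independent uniform $\sigma$ and $\sigma'$,*
$$\mathbb P\Big(|g(\sigma)-g(\sigma')|^2>t\sum_{j\in A}c_j^2\Big)\le2e^{-t}.$$

*(b) Under $\mathbb P_k$, $k=0,1$, let a data vector have conditional law $N(\mu_k(Z),I)$ given $Z$. Suppose that the law of $Z$, and the rule generating any further variables from $Z$ and the data, do not depend on $k$. Then for every event $E$ and every $a\ge0$,*
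$$\mathbb P_0(E)\le\mathbb P(\|\mu_0-\mu_1\|^2>a)+\big(e^a\,\mathbb P_1(E)\big)^{1/2}.$$

*(c) For a family $\mathcal P$ of disjoint cells, define its reference law by replacing $d_P$ with $G^P(\sigma^*_P)+\xi_P$ for each $P\in\mathcal P$. Draw $\sigma_P\sim p_P$ independently given $(d,\beta)$. Under the reference law, the $\sigma_P$ are uniform and the residuals $d_P-G^P(\sigma_P)$ are standard normal. All of them are independent of one another, and jointly independent of $\beta$ and of the coordinates of $(\sigma^*,\xi)$ outside these cells.*

*Proof:* Part (a) is the bounded differences inequality of McDiarmid (1989), applied to $2|A|$ variables.

In (b), the likelihood ratio $d\mathbb P_0/d\mathbb P_1$ has conditional second moment $\exp\|\mu_0-\mu_1\|^2$ under $\mathbb P_1$, given $Z$. Apply the Cauchy-Schwarz inequality on the event $\|\mu_0-\mu_1\|^2\le a$.

In (c), condition on $\beta$. Under the reference law, $p_P$ is the conditional law of $\sigma^*_P$ given $d_P$, so $(\sigma_P,d_P)$ has the law of $(\sigma_P^*,d_P)$. These pairs are built from disjoint sets of independent variables. ■

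Write $c_{ij}=\Lambda(1+|i-j|)^{-D}$. For every cell $Q$, of level $\ell$ say,
$$\sum_{i\in Q}\sum_{j\in S\setminus Q}c_{ij}^2+\sum_{i\notin Q}\sum_{j\in S\cap Q}c_{ij}^2\le C\lambda^2.\tag{5}$$
Indeed, all these pairs have $|i-j|\ge R_\ell/4$, and a ball of radius $t\ge R_0/4$ contains at most $C(t/R_0)^D$ sites of $S$. Summation over dyadic shells bounds the first inner sum by $C\lambda^2R_\ell^{-D}$, and there are at most $bR_\ell^D$ outputs in $Q$. In the second term, each of at most $(R_\ell/R_0)^D$ sites contributes at most $C\Lambda^2R_\ell^{-D}$.

Apply Lemma 2(a) with $t=u$ to each output and each cell. By (5), outside a negligible event every cell satisfies
$$\|G_Q(\sigma^*)-G^Q(\sigma^*_Q)\|^2+\|G_{Q^c}(\sigma^*)-G_{Q^c}(\beta_Q,\sigma^*_{Q^c})\|^2\le Cu\lambda^2\le\frac1{4u}.\tag{6}$$
Summing over children shows that, on the same event, every cell of positive level satisfies
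$$\|G_Q(\sigma^*)-\tilde G^Q(\sigma_Q^*)\|^2+\|B_Q(\sigma^*_Q)\|^2\le CH^Du\lambda^2\le\frac1{4u}.\tag{7}$$
The last inequalities in (6) and (7) follow from (4) when $C_0$ is large.

**LEMMA 3.** *Let $Q$ have positive level, and let $\sigma_Q$ be drawn from either $\nu_Q$ or $p_Q$. Under the true law, the event $|h_Q(\sigma_Q)|>1$ is negligible.*

*Proof:* For $\nu_Q$, use the reference law of the children of $Q$. For $p_Q$, use that of $\{Q\}$. By Lemma 2(c), in either case
$$h_Q=\langle\xi',B_Q\rangle\mp\tfrac12\|B_Q\|^2,$$
where $\xi'$ is standard normal and independent of $(\sigma_Q,\beta)$. The pair $(\sigma_Q,\beta)$ has the law of $(\sigma_Q^*,\beta)$. By (7) and the Gaussian tail bound, $\|B_Q\|^2\le1/(4u)$ and $|\langle\xi',B_Q\rangle|\le\frac12$ outside a negligible event.

Now apply Lemma 2(b) with $a=1$ to the data in $Q$. Its first term is negligible by (6) or (7). ■

The next lemma controls the crosstalk between tests that share a solve.

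**LEMMA 4.** *Fix a level $\ell$, a stage $s$, a nonrandom batch $\mathcal A$ that can occur at this stage, and $Q\in\mathcal A$. If $\ell\ge1$, let the candidates be drawn independently from the laws $\nu_{Q'}$, $Q'\in\mathcal A$, given $(d,\beta)$. Under the true law, $\hat a_Q$ is accurate outside a negligible event.*

*Proof:* Consider one solve of the batch, and let $P$ be the piece of $Q$ that it serves. Its outputs in $P$ are $G^P+\varphi$, where $\varphi$ is the crosstalk. With $\rho=d_P-G^P$, the resulting error in $\Phi_P$ is
$$-\langle\rho,\varphi\rangle+\tfrac12\|\varphi\|^2.\tag{8}$$
We show that its modulus is at most $C\lambda u^22^{-sD}$ outside a negligible event. This suffices by (4), because $a_Q$ is a 1-Lipschitz function of a signed sum of at most $H^D+1$ values $\Phi_P$.

Put $r=2^sR_\ell$, and let $\mathcal A_k$ consist of the cells of $\mathcal A$ within distance $2^kr$ of $Q$. Then $\mathcal A_0=\{Q\}$, $|\mathcal A_k|\le C2^{kD}$ and $\mathcal A_u=\mathcal A$.

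*Step 1: the size of $\varphi$ when $\ell\ge1$.* Let $w^k$ equal the candidates on the pieces used in the cells of $\mathcal A_k$, and equal $\beta$ elsewhere. Then
$$\varphi_i=\sum_{k=1}^u\big(G_i(w^k)-G_i(w^{k-1})\big),\qquad i\in P.$$
The vectors $w^k$ and $w^{k-1}$ agree outside a fixed set $A_k$ of at most $C2^{kD}(R_\ell/R_0)^D$ sites. These sites are all further than $2^{k-1}r$ from $Q$, so
$$\sum_{j\in A_k}c_{ij}^2\le C\lambda^22^{-kD}R_\ell^Dr^{-2D}.$$

The $k$-th difference depends on the data only in the cells of $\mathcal A_k$. Under the reference law of all children of these cells, their candidates are uniform and independent of $\beta$. Condition on the coordinates outside $A_k$ and apply Lemma 2(a) with $t=|\mathcal A_k|+u$. This gives
$$|G_i(w^k)-G_i(w^{k-1})|\le C\lambda\sqrt u\,R_\ell^{D/2}r^{-D},$$
except with reference probability $2e^{-|\mathcal A_k|-u}$.

By (7), the true and reference means of these data are within squared distance $|\mathcal A_k|$, outside a negligible event. Lemma 2(b) with $a=|\mathcal A_k|$ therefore shows that the exception is negligible under the true law. Summing over $k$ and over the at most $bR_\ell^D$ outputs, we obtain
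$$\|\varphi\|\le C\lambda u^{3/2}(R_\ell/r)^D=C\lambda u^{3/2}2^{-sD}.\tag{9}$$

*Step 2: the inner product when $\ell\ge1$.* Use a second comparison law, in which
$$d_Q=\tilde G^Q(\sigma_Q^*)+\xi_Q,\qquad d_{Q^c}=G_{Q^c}(\beta_Q,\sigma^*_{Q^c})+\xi_{Q^c}.$$
Under this law the data outside $Q$, and hence all the other candidates, do not involve $(\sigma_Q^*,\xi_Q)$. By Lemma 2(c), $\xi'=d_Q-\tilde G^Q(\sigma_Q)$ is standard normal and independent of $\beta$ and all the candidates. In particular it is independent of $\varphi$.

The residual $\rho$ is $\xi'_P$ if $P$ is a child, and $\xi'-B_Q(\sigma_Q)$ if $P=Q$. Using (7) for $B_Q$, we conclude that
$$|\langle\rho,\varphi\rangle|\le(\sqrt u+1)\|\varphi\|$$
outside a negligible event. By (6), (7) and Lemma 2(b) with $a=1$, the same holds under the true law. Together with (9), this gives the required bound on (8).

*Step 3: level 0.* Now $\varphi$ is a function of $\beta$ alone. Summing $c_{ij}$ over the other sites of the batch gives
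$$\|\varphi\|_\infty\le C\Lambda ur^{-D},\qquad\|\varphi\|\le C\lambda u2^{-sD}.$$
Write
$$\rho=\xi_Q+\big(G_Q(\sigma^*)-G^Q(\sigma_Q^*)\big)+\big(G^Q(\sigma_Q^*)-G^Q(\pm)\big).$$
Outside a negligible event, the first two terms contribute at most $(\sqrt u+1)\|\varphi\|$ to $|\langle\rho,\varphi\rangle|$. The third has $\ell^1$ norm at most $C\Lambda u$, so it contributes at most $C\Lambda^2u^2r^{-D}=C\lambda^2u^22^{-sD}$. The bound on (8) follows again. ■

*Proof of Theorem 1:* We choose $C_0$ as required above and below, and then $C_1$ so that the final negligible quantities are at most $\varepsilon$.

*Cost.* By Lemma 1, the number of undecided cells in a box at any stage is binomial with mean at most 1. It exceeds $u$ with probability at most $e^{e-1-u}$. Outside a negligible event, every stage therefore has at most $2^Du$ batches, and every call of Algorithm 2 uses at most $Cu^2H^D$ solves. There are at most $3\cdot20^Lu$ calls. Multiplying by (3) gives
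$$C\Lambda^2u^7H^{4D}(20\cdot2^D)^L\le\mathcal N .$$

*Part (a).* Fix a regular frame and work under the true law. Call the lists of level $\ell$ *ideal* if, given $(d,\beta)$, all their entries are independent with the laws $p_Q$. Let $\Delta_\ell$ be the expected total variation distance between the conditional law of the actual lists and this ideal law. A shortage is counted as a separate outcome.

By Lemma 1, the batches are independent of the data, the background and the candidates. Lemma 4 therefore applies to the batches that actually occur. At level 0, Lemmas 1 and 4 show that $\Delta_0$ is negligible.

Now suppose that level $\ell\ge1$ is supplied with ideal lists. Its candidates are independent draws from the laws $\nu_Q$. By Lemmas 1 and 4, all coins agree with the exact coins outside a negligible event. With exact coins, each candidate is accepted with probability at least $e^{-2}$. By Chernoff's bound, a given list falls short with probability at most $e^{-M_\ell/2}$.

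The accepted candidates are independent with law $\bar p_Q\propto e^{\bar h_Q}\nu_Q$. This law is proportional to $p_Q$ on $\{|h_Q|\le1\}$, and is everywhere at most $e^2\nu_Q$. Hence
$$\|\bar p_Q-p_Q\|_{TV}\le p_Q(|h_Q|>1)+e^2\nu_Q(|h_Q|>1).$$
The expectation of the right side is negligible by Lemma 3.

Given $(d,\beta)$, the passage from one level to the next is a Markov kernel, which cannot increase total variation. Thus $\Delta_\ell$ is at most $\Delta_{\ell-1}$ plus a negligible quantity, and $\Delta_L\le\varepsilon$.

At the top level $p_{\mathbb T}=p$. Averaging over frames shows that, when $(x,d)$ follows (1), the expected total variation distance between the two transition laws from $x$ is at most $\varepsilon+\eta$. Along the ideal chain, $(X_t,d)$ has density at most $W$ with respect to that joint law. Coupling the two chains one round at a time proves (a).

*Part (b).* Changing site $j$ now changes $\frac12(d_i-G_i)^2$ by at most $\Lambda^2(1+|i-j|)^{-2D}$. For an output in a child $P$ of $Q$, the configurations used by $G^P$ and $G^Q$ differ only at distance at least $R_{\ell-1}/4$. Therefore, for every candidate,
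$$|h_Q|\le CR_\ell^D\,\Lambda^2R_0^{-D}R_{\ell-1}^{-D}=C\lambda^2H^D\le1 .$$
Similarly, the error in any $\Phi_P$ at stage $s$ is at most
$$CR_\ell^D\,\Lambda^2(R_\ell/R_0)^Dr^{-2D}=C\lambda^22^{-2sD}.$$
So clipping never occurs, and every coin is exact.

Conditionally on the acceptance pattern, the accepted candidates are independent with the laws $p_Q$. The round therefore returns an exact draw from $p$ unless there is a shortage. The probability of a shortage is at most $\varepsilon$ and depends only on the frame and the data. Given the frame, the kernel is thus a mixture of $p$ and the identity with weights that do not depend on $\sigma^*$. This proves (b). ■

### 3.4. Performance estimates

By Proposition 1, the reduction from $n$ to $\mathcal N$ solves per sweep costs at most a factor of 3 in statistical efficiency whenever $\tau_{K_{\rm MH}}\ge1$. We now show that the exponent in Corollary 1 cannot be improved, and that the vector of outputs is essential.

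Take the uniform prior on $\{\pm1\}^{\mathbb T}$, the proposals $y_j=-x_j$, and a linear model $F(x)=Jx$ with one output per site. A randomized algorithm receives $(x,d)$ from (1), makes at most $k$ adaptive queries, and returns a state $x'$. It knows the law of $J$ but not its value. For fixed $\gamma>0$, we say that it *makes progress* if $x'$ differs from $x$ at $\gamma n$ sites or more and
$$\|d-F(x')\|\le\|d-F(x)\|.$$

**THEOREM 2.**

*(a) Let $D/2\le\alpha<D$, and let $J$ have independent $N(0,\theta^2)$ entries, where $\theta=N^{-\alpha}/(6\sqrt{\log n})$. Then (2) holds with $\Lambda=1$ with probability $1-o(1)$. An algorithm using $k$ solves makes progress with probability at most*
$$o(1)+C_\gamma\,\frac{(k+1)\log n}{n^{2-2\alpha/D}} .$$

*(b) Let $J$ be diagonal with independent $N(0,1)$ entries. Then (2) holds for every $\alpha$ with $\Lambda=O(\sqrt{\log n})$, with probability $1-o(1)$. If a query returns only the likelihood ratio of two states, the probability of progress is at most $o(1)+C_\gamma(k+1)/n$.*

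*(c) In both models there is a constant $\gamma>0$ for which one ideal sweep, and also an independent posterior draw, makes progress with probability bounded away from zero.*

*Consequently, simulating either of these to a sufficiently small constant error needs $\Omega(n^{2-2\alpha/D}/\log n)$ solves in model (a), and $\Omega(n)$ likelihood ratios in model (b).*

*Proof:* The decay claims follow from Gaussian tail bounds and $1+|i-j|\le N$.

(a) Give the algorithm $\xi$, so that $d$ amounts to a solve at $x$. Count $v=x'-x$ as a further query. By linearity, we may replace the queries by $m=k+2$ adaptively chosen orthonormal vectors whose span contains $v$. We may assume $m\le n/4$, since otherwise the bound is trivial.

By rotational invariance, the answers form an $n\times m$ matrix $Y$ with independent $N(0,\theta^2)$ entries, independent of $\xi$. Its least singular value is at least $\theta(\sqrt n-\sqrt m-t)$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). It is therefore at least $\theta\sqrt n/4$ with probability $1-o(1)$.

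On this event, progress implies
$$\frac{\theta^2n}{16}\|v\|^2\le\|Jv\|^2\le2\langle\xi,Jv\rangle\le2\|Y^{\mathsf T}\xi\|\,\|v\| .$$
Since $\|v\|^2\ge4\gamma n$, this forces $\|Y^{\mathsf T}\xi\|^2\ge\gamma\theta^4n^3/256$. But $\mathbb E\|Y^{\mathsf T}\xi\|^2=\theta^2nm$, so Markov's inequality gives the claim.

(b) Given $(x,d)$, we have $Jx=d/2+\zeta/\sqrt2$ with $\zeta$ standard normal. Each log likelihood ratio is a known affine function of $\zeta$. Flipping the sites of a set $A$ changes the squared misfit by
$$2\|d_A\|^2+2\sqrt2\,\langle d_A,\zeta_A\rangle .$$
Count $d_A$ as one more query direction. Progress requires the projection of $\zeta$ onto at most $k+1$ adaptively chosen orthonormal directions to have squared length at least $\|d_A\|^2/2$. That squared length has mean at most $k+1$.

The $d_j$ are independent $N(0,2)$ variables. With probability $1-o(1)$, every $A$ with $|A|\ge\gamma n$ therefore has $\|d_A\|^2\ge c_\gamma n$. Apply Markov's inequality.

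(c) With these proposals, a round resamples $S+v$ from its full posterior conditional. A given site $j$ is visited during a sweep with probability at least $1-1/e$. At its last visit, its new value has the single-site posterior conditional law, given the past and the new values elsewhere.

The probability that this value differs from the initial one is at least the Bayes error for $x_j$ given the other sites. That error is $\mathbb P(Z>\|J_{\cdot j}\|)$ for an independent standard normal $Z$, and it is bounded below in both models. So the expected number of changed sites is at least $cn$, and at least $cn/2$ sites change with probability at least $c/2$.

Given $(J,d)$, the pair $(x,x')$ is exchangeable. Thus the misfit does not increase on at least half of this event, in probability. The same argument applies to an independent draw. ■

## 4. Application in Darcy flow models

### 4.1. Data simulation

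Let $D\ge2$, and give each edge $e$ of $\mathbb T$ a permeability $\kappa_e$. The parameter $x_j$ consists of the permeabilities of the $D$ edges leaving $j$ in the positive directions. This is the lattice analogue of the directional permeabilities of Cui, Fox and O'Sullivan (2011). Under the prior, the $\kappa_e$ are independent with a common law on $[\kappa_-,1]$, where $\kappa_->0$ is arbitrary.

Let $\nabla$ be the discrete gradient and $\nabla^*$ its adjoint. A constant unit gradient $g$ is imposed, and the periodic pressure $\phi$, of mean zero, solves
$$\nabla^*\kappa(\nabla\phi+g)=0 .$$
The pressure drops are $E=\nabla\phi+g$, and the fluxes are $\kappa E$, up to sign. Observations carry independent Gaussian noise of standard deviation $s_e$. In this section constants may also depend on $\kappa_-$.

**THEOREM 3.** *Fix $\delta>0$ and $k\ge1$, and let $n$ be sufficiently large. Let the data be drawn from this model, and start the chain from the posterior. With suitable $\Lambda$ and $\varepsilon$, MXDA simulates $n^k$ sweeps to total variation error $n^{-k}$. With probability at least $1-n^{-k}$, each sweep uses at most*

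*(a) $(1+s_e^{-2})\,n^\delta$ solves, if any set of pressure drops and fluxes is observed;*

*(b) $(1+s_e^{-2})\,n^{2/D+\delta}$ solves, if pressures are observed as well.*

Green's function bounds with exponent $D$ do not hold uniformly over rough media. We use instead that they hold for a typical medium, and show that they survive arbitrary changes on the sparse set $S$.

### 4.2. Decay of sensitivities

We use Theorem 1 and Lemma 1 of Marahrens and Otto (2015). For independent, identically distributed permeabilities in $[\kappa_-,1]$ on $\mathbb Z^D$, $D\ge2$, and every $q<\infty$, the Green's function $\mathcal G$ satisfies
$$\big(\mathbb E|\nabla\nabla\mathcal G(e,e')|^q\big)^{1/q}\le C_q(1+|e-e'|)^{-D},\qquad\big(\mathbb E|\nabla\mathcal G(e,z)|^q\big)^{1/q}\le C_q(1+|e-z|)^{1-D}.\tag{10}$$

On the torus, put $\Gamma=\nabla(\nabla^*\kappa\nabla)^{-1}\nabla^*$. This operator is symmetric, and $\|\Gamma\|\le1/\kappa_-$ because $\kappa^{1/2}\Gamma\kappa^{1/2}$ is an orthogonal projection. Also $E=g-\Gamma\kappa g$. For a second medium $\kappa'=\kappa+V$, the resolvent identity gives
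$$\Gamma'=\Gamma-\Gamma'V\Gamma,\qquad E'-E=-\Gamma'VE.\tag{11}$$
Write $\Gamma_{ij}$ for the $D\times D$ block belonging to sites $i$ and $j$, and put $w_{ij}=(1+|i-j|)^{-D}$.

**LEMMA 5.** *Fix $\delta'>0$ and $k'\ge1$. For large $n$, with prior probability at least $1-n^{-k'}$, we have $\|\Gamma_{ij}\|\le n^{\delta'}w_{ij}$ for all $i$ and $j$.*

*Proof:* For each edge $e$, extend the permeabilities within distance $N/4$ of $e$ independently to $\mathbb Z^D$. Let $\psi(z)=\nabla\mathcal G(e,z)$ in this extension, and put $A_0=n^{\delta'/3}$. By (10), Markov's inequality with large $q$, and a union bound, with the stated probability
$$|\nabla\psi(e')|\le A_0(1+|e-e'|)^{-D},\qquad|\psi(z)|\le A_0(1+|e-z|)^{1-D}$$
for every $e$, throughout its ball.

Let $f$ satisfy $\nabla^*\kappa\nabla f=0$ in the ball $\mathcal B_r(e)$, where $C\le r\le N/6$. Subtract from $f$ its mean over the ball. Take a cutoff $\chi$ equal to 1 within distance $r/4$ of $e$ and to 0 beyond $r/2$, with $|\nabla\chi|\le C/r$.

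The definition of $\mathcal G$ gives $\nabla f(e)=\sum\kappa\nabla\psi\,\nabla(\chi f)$, and the equation for $f$ gives $0=\sum\kappa\nabla(\chi\psi)\nabla f$. Subtracting these, and writing a bar for the average over the two ends of an edge, we get
$$\nabla f(e)=\sum\kappa\,\nabla\chi\,\big(\bar f\,\nabla\psi-\bar\psi\,\nabla f\big).$$
On the support of $\nabla\chi$ we have $|\nabla\psi|\le CA_0r^{-D}$ and $|\bar\psi|\le CA_0r^{1-D}$. The Cauchy-Schwarz and Poincaré inequalities now yield
$$|\nabla f(e)|\le CA_0r^{-D/2}\|\nabla f\|_{\ell^2(\mathcal B_r(e))}.\tag{12}$$

For distant edges $e$ and $e'$, take $r=|e-e'|/4$. If an edge field $h$ is supported in $\mathcal B_r(e')$, then $\Gamma h$ is the gradient of a function to which (12) applies at $e$. Hence $|(\Gamma h)(e)|\le CA_0r^{-D/2}\|h\|$. By duality,
$$\|\Gamma(e,\cdot)\|_{\ell^2(\mathcal B_r(e'))}\le CA_0r^{-D/2}.$$
The field $\Gamma(e,\cdot)$ is itself a gradient to which (12) applies at $e'$, so $|\Gamma(e,e')|\le CA_0^2r^{-D}$. For edges at bounded distance, use $\|\Gamma\|\le C$. ■

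**LEMMA 6.** *Suppose that the current medium has $\|\Gamma_{ij}\|\le Aw_{ij}$ for all $i$ and $j$, where $A\ge1$. Suppose also that $R_0^D\ge CA\log n$ for a sufficiently large $C$. If two hybrids differ only at $j$, their pressure drops and fluxes at site $i$ differ by at most $CA^3(\log n)\,w_{ij}$.*

*Proof:* Let $\kappa'=\kappa+V$ be any hybrid. Then $V$ is block diagonal, supported on $S$, and bounded by 1. For $j\in S$, (11) gives
$$\Gamma'_{ij}(I+V_j\Gamma_{jj})=\Gamma_{ij}-\sum_{l\in S\setminus\{j\}}\Gamma'_{il}V_l\Gamma_{lj}.\tag{13}$$
Let $\Gamma^{(j)}$ belong to the medium changed at $j$ alone. By (11), the inverse of $I+V_j\Gamma_{jj}$ is $I-V_j\Gamma^{(j)}_{jj}$, which has norm at most $C$.

Fix $i$ and put $m=\max_{j\in S}\|\Gamma'_{ij}\|/w_{ij}$. At most one $l$ in the sum has $|i-l|<R_0/2$. Since $\|\Gamma'\|\le C$ and $|l-j|\ge R_0$, its term is at most $CAw_{lj}\le CAw_{ij}$. For the remaining $l$, use $w_{il}w_{lj}\le2^Dw_{ij}(w_{il}+w_{lj})$ and the spacing of $S$ to obtain
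$$\sum_lw_{il}w_{lj}\le Cw_{ij}R_0^{-D}\log n .$$
Thus (13) gives $m\le CA+CAR_0^{-D}(\log n)\,m$. By the hypothesis on $R_0$, we have $m\le CA$. This bound holds for every hybrid.

The formula $E=g-\Gamma\kappa g$ gives $\|E\|_\infty\le CA\log n$. Since $\sum_{j\in S}w_{ij}\le C$, (11) then gives $\|E'\|_\infty\le CA^2\log n$ for every hybrid. Applying (11) to two hybrids that differ only at $j$ proves the claim for the drops. The change in the fluxes has one more term, which is supported at $j$ and bounded by $\|E'\|_\infty$. ■

### 4.3. MCMC sampling

*Proof of Theorem 3:* Put $\delta'=\delta/10$, $A=n^{\delta'}$ and $\varepsilon=\eta=n^{-2k-2}$.

For (a), run MXDA with $\Lambda=(1+s_e^{-1})n^{4\delta'}$. If $L=0$, the simulation is exact. Otherwise $R_0^D\ge\Lambda^2\ge CA\log n$ for large $n$. Lemmas 5 and 6 then show that the frame is $(\Lambda,D)$-regular with probability at least $1-\eta$, after the outputs are divided by $s_e$. There are at most $n^{k+1}$ rounds, so Theorem 1(a) gives the stated accuracy. The cost per sweep is $(1+s_e^{-2})n^{8\delta'+o(1)}$.

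For (b), consider the change in pressure between two hybrids that differ at $j$. Sum its gradient along a path from $i$ to the antipode of $j$, chosen so that the $\ell^1$ distance from $j$ increases at every step. By Lemma 6, the change at $i$ differs from the change at the antipode by at most
$$CA^3(\log n)(1+|i-j|)^{1-D}.$$
The change has mean zero, so averaging over $i$ bounds its value at the antipode by $CA^3(\log n)N^{1-D}$. The frame is therefore regular with exponent $D-1$. Replace $\Lambda$ by $N\Lambda$ and apply Theorem 1(a) as before. ■

## 5. Discussion

One solve per promoted proposal is not an intrinsic cost of black-box inversion. For data drawn from the model and a stationary chain, the worst-case cost of a sweep is governed by the decay of the sensitivities. It becomes subpolynomial exactly at the dipole rate $r^{-D}$, which is the rate of steady Darcy flow. The gain depends on working with the outputs before they are reduced to a likelihood, as the error models of Cui, Fox and O'Sullivan do.

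The results have several limits. For $\alpha<2D$ they do not cover burn-in from a cold start or a misspecified model, because the proof uses the whiteness of the posterior residual. The algorithm needs an upper bound on $\Lambda$, and its cost grows like $\Lambda^2$ as the noise decreases. The constants are large and we report no experiments, so we claim no gain at $n=10^4$. We have not verified the decay condition for two-phase geothermal flow.

MXDA builds its approximations from fine solves and uses no reduced order model. A natural next question is whether the same cost can be reached when only the error of a reduced order model decays, with the reduced model carrying the long-range part of the response.
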